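# The Exact Order of the Divergence between Shuffled and Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation mixture is the law of $n$ independent, differently distributed observations presented in random order. Approximating it by an i.i.d. law is a basic step in empirical Bayes learning and competitive distribution estimation. However, the known upper and lower bounds on the approximation error do not match, and they leave its order undetermined even for Gaussian families. In this paper, we determine the order for every $n$ and every choice of component distributions. The Kullback-Leibler divergence and $\log(1+\chi^2)$ are both within universal constant factors of one explicit log-determinant, formed from the Gram matrix of the relative density-ratios. The formula covers subsamples of every size, and it yields a sharp finite de Finetti theorem and a necessary and sufficient condition for contiguity. We further identify the worst-case error over an arbitrary family, and close the gaps left by Liang and Han for the Gaussian scale family and the multivariate Gaussian location family.

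## 1 Introduction

Learning from heterogeneous observations whose order carries no information is a recurring problem in statistics and machine learning. It arises in *compound decision problems* (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009), *competitive distribution estimation* (Han et al., 2025), and the *shuffle model of privacy* (Cheu et al., 2019).

Given distributions $P_1,\dots,P_n$ and a uniformly random permutation $\pi$, the data follow the *permutation mixture* $\mathbb P_n$. This law has $n!$ components, so it is commonly replaced by its *mean-field approximation* $\mathbb Q_n$:
$$
\mathbb P_n:=\mathbb E_\pi\big[P_{\pi(1)}\otimes\cdots\otimes P_{\pi(n)}\big],\qquad
\mathbb Q_n:=\bar P^{\otimes n},\qquad \bar P:=\frac1n\sum_{i=1}^nP_i .
$$
For point masses, this is the classical comparison of sampling without and with replacement (Stam, 1978; Diaconis and Freedman, 1980). For overlapping components, the two laws can stay at bounded divergence as $n$ grows. Ding (2022) and Tang and Polyanskiy (2023) proved this in special cases.

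Han and Niles-Weed (2024) developed the general theory. In terms of the eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ of an *overlap matrix*, they showed that
$$
1+\chi^2(\mathbb P_n\|\mathbb Q_n)\le\prod_{i\ge2}\frac1{1-\lambda_i}. \tag{1}
$$
Liang and Han (2026) proved that the supremum of the left-hand side, over all $n$ and all components in a family, is at least the supremum of
$$
\prod_{i\ge2}\frac1{\sqrt{1-\lambda_i^2}}. \tag{2}
$$
The same determinant appears in the asymptotic formula of McCullagh (2014) for permanents. Liang and Han also bounded (1) geometrically, and obtained tight worst-case results for several families, including the univariate Gaussian location and Poisson families.

However, three gaps remain. First, the logarithm of (1) is linear in small eigenvalues, whereas that of (2) is quadratic. Second, (2) comes from a limit of large $n$. Liang and Han point out that they have no general counterpart at a fixed sample size. Third, their bounds on $\log(1+\chi^2)$ differ by unbounded factors for the Gaussian scale family, and for the Gaussian location family in every dimension $d\ge2$.

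In this paper, we close all three gaps. We define a quantity $\Delta$, computable from the overlap matrix by one determinant, and prove that
$$
c\,\Delta\le \mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le\log\big(1+\chi^2(\mathbb P_n\|\mathbb Q_n)\big)\le C\Delta
$$
with universal constants and no assumption on the components. We then show that (2) is tight for every family up to a constant in the exponent, and evaluate it for the Gaussian families.

Section 2 defines $\Delta$ and gives examples. Section 3 states and interprets the results, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 A Log-Determinant Formula Based on Relative Density-Ratios

### 2.1 Problem Formulation

Let $P_1,\dots,P_n$ have densities $p_1,\dots,p_n$ with respect to a common measure, and let $(X_1,\dots,X_n)\sim\mathbb P_n$. For $2\le m\le n$, let $\mathbb P_{n,m}$ be the law of $(X_1,\dots,X_m)$, and let $\mathbb Q_m:=\bar P^{\otimes m}$. We seek the order of the Kullback-Leibler (KL) and $\chi^2$ divergences from $\mathbb P_{n,m}$ to $\mathbb Q_m$.

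The symbols $c$ and $C$ denote positive universal constants that may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 Relative Density-Ratios and the Overlap Matrix

Define the *relative density-ratios* and the overlap matrix of Han and Niles-Weed (2024) by
$$
r_j(x):=\frac{p_j(x)}{\sum_lp_l(x)},\qquad A_{ij}:=\mathbb E_{P_i}[r_j]=\int\frac{p_ip_j}{\sum_lp_l}.
$$
Even when the ratios $p_i/p_j$ are unbounded, $r(x)=(r_1(x),\dots,r_n(x))^\top$ is a probability vector. The matrix $A$ is symmetric, positive semidefinite and doubly stochastic, and its eigenvalues are the $\lambda_i$ above.

Let $J:=\mathbf 1\mathbf 1^\top/n$, $B:=A-J$, and $\xi(x):=r(x)-\mathbf 1/n$. Then $B$ has eigenvalues $\lambda_2,\dots,\lambda_n,0$, and
$$
\mathbb E_{P_j}[\xi]=Be_j,\qquad \mathbb E_{\bar P}[\xi]=0,\qquad n\,\mathbb E_{\bar P}[\xi\xi^\top]=B. \tag{3}
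$$

### 2.3 The Regularized Log-Determinant

Call a real symmetric matrix $G$ *admissible* if $0\preceq G\preceq I$ and $G\mathbf 1=0$. Let $D$ be the diagonal part of $G^2$, so that $0\preceq D\preceq I$ and $\operatorname{tr}D=\|G\|_F^2$. We define
$$
M:=I+D-G^2,\qquad \Delta(G):=\|G\|_F^2-\log\det M .
$$

The matrix $M$ is positive definite. Indeed, $v^\top Mv=0$ forces $G^2v=v$ and $Dv=0$. The second equation means that $v$ is supported on the zero columns of $G$, so $v=G^2v=0$.

Since $M$ has unit diagonal, Hadamard's inequality gives $\det M\le1$. Together with $M\succeq I-G^2$, this yields
$$
\|G\|_F^2\le\Delta(G)\le-2\log\det(I-G^2). \tag{4}
$$

### 2.4 Illustrative Examples

**(a) Two equal groups.** Let half of the components have density $p$ and half have density $q$. Then $B$ has at most one nonzero eigenvalue, $\lambda=\frac12\int(p-q)^2/(p+q)$, and $D=(\lambda^2/n)I$. Hence
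$$
\Delta(B)\asymp\log\frac1{1-\lambda^2+\lambda^2/n}.
$$
This has order $\lambda^2$ for similar groups and saturates at $\log n$ for separated groups.

**(b) Randomized response.** Let $P_i=\rho\,\delta_i+(1-\rho)\,\mathrm{Unif}\{1,\dots,n\}$. Then $B=\rho^2(I-J)$ and $\Delta(B)\asymp n\rho^4$. At $\rho=n^{-1/3}$, the right-hand side of (1) is $\exp(\Theta(n^{1/3}))$. Theorem 1 below shows that in fact $\chi^2\asymp n^{-1/3}$.

**(c) Two point masses.** Group sizes $(1,n-1)$ and $(n/2,n/2)$ give the same spectrum. Their KL divergences have orders $1$ and $\log n$, respectively. Thus no function of $n$ and the eigenvalues can give the right order. The matrix $D$ supplies the missing information.

## 3 Theoretical Analysis

We first treat a fixed instance, and then the worst case over a family.

### 3.1 Finite-Sample Analysis

#### 3.1.1 Theoretical Results

**Theorem 1.** *For all $2\le m\le n$ and all $P_1,\dots,P_n$, the matrix $G=(m/n)B$ satisfies*
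$$
c\,\Delta(G)\le\mathrm{KL}(\mathbb P_{n,m}\|\mathbb Q_m)\le\log\big(1+\chi^2(\mathbb P_{n,m}\|\mathbb Q_m)\big)\le C\Delta(G).
$$

**Corollary 2.**

1. *If $2\le m\le n/2$, then*
$$
\mathrm{KL}(\mathbb P_{n,m}\|\mathbb Q_m)\asymp\log\big(1+\chi^2(\mathbb P_{n,m}\|\mathbb Q_m)\big)\asymp\frac{m^2}{n^2}\sum_{i\ge2}\lambda_i^2 .
$$
2. *Along any sequence of instances, $\mathbb P_{n,m}$ is contiguous to $\mathbb Q_m$ if and only if $\Delta(G)$ is bounded.*
3. *Along any sequence of instances, the total variation distance between $\mathbb P_{n,m}$ and $\mathbb Q_m$ tends to zero if and only if $(m/n)\|B\|_F\to0$.*

#### 3.1.2 Interpretation

The KL divergence is the cumulative logarithmic loss that a predictor pays for treating the shuffled sample as i.i.d. Theorem 1 splits this price into two parts. The term $\|G\|_F^2$ accounts for many weak dependencies. The log-determinant accounts for groups of components that are nearly separated.

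The $\chi^2$ mutual information $\sum_{i\ge2}\lambda_i$ drives the earlier upper bounds, but it does not appear in the formula. As example (b) shows, it can diverge while the two laws become indistinguishable.

The first part of Corollary 2 is a two-sided finite de Finetti theorem for noisy observations. For point masses with $k$ distinct values, $\sum_{i\ge2}\lambda_i^2=k-1$, and we recover the order of Stam's (1978) bound. With noise, the same statement holds with $\sum_{i\ge2}\lambda_i^2$ in place of $k-1$.

### 3.2 Worst-Case Analysis over a Family

#### 3.2.1 Theoretical Results

For a family $\mathcal P$, let $\mathrm{KL}(\mathcal P)$, $\chi^2(\mathcal P)$ and $S(\mathcal P)$ be the suprema of
$$
\mathrm{KL}(\mathbb P_n\|\mathbb Q_n),\qquad\chi^2(\mathbb P_n\|\mathbb Q_n),\qquad\sum_{i\ge2}\log\frac1{1-\lambda_i^2},
$$
respectively, over all $n$ and all $P_1,\dots,P_n\in\mathcal P$.

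**Theorem 3.** *For every family $\mathcal P$,*
$$
\mathrm{KL}(\mathcal P)\asymp\log(1+\chi^2(\mathcal P))\asymp S(\mathcal P).
$$

**Theorem 4.** *Let $\mu\ge1$. The three quantities in Theorem 3 are*

1. *$\Theta(\mu)$ for $\mathcal P=\{N(0,\sigma^2):|\log\sigma|\le\mu\}$;*
2. *$\Theta_d(\mu^d)$ for $\mathcal P=\{N(\theta,I_d):\|\theta\|\le\mu\}$ with $d\ge2$.*

#### 3.2.2 Interpretation

The table compares Theorem 4 with the bounds on $\log(1+\chi^2(\mathcal P))$ in Corollary 1.6 of Liang and Han (2026).

| Family | Earlier lower bound | Earlier upper bound | Theorem 4 |
|---|---|---|---|
| Scale | $\mu$ | $\mu\log\mu$ | $\mu$ |
| Location, $d=2$ | $\mu^2$ | $\mu^2\log\mu$ | $\mu^2$ |
| Location, $d\ge3$ | $\mu^d$ | $\mu^d\log\log\mu$ | $\mu^d$ |

The earlier upper bounds control the eigenvalues one at a time, through a higher-order Cheeger inequality. The eigenvalues cannot all be extremal at once, because the tails of a heavy group of components cover the light groups near it. Our proof controls their product directly, through a spanning tree whose edge weights depend on the group sizes.

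## 4 Conclusion

We determined, up to universal constants, the KL divergence and $\log(1+\chi^2)$ between any permutation mixture and its i.i.d. approximation, for subsamples of every size. This gave exact criteria for contiguity and indistinguishability, and the worst-case order for every family.

We made no attempt to optimize the constants. It would be interesting to find an equally explicit formula for the risk gap between the separable and permutation-invariant oracles in compound decision problems.

## Appendix A. Technical Details of the Finite-Sample Analysis

### A.1 Results

Fix $\tau:=1/40$. For an admissible $G$, let the columns of $U\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the eigenvalues larger than $\tau$. Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ contain these eigenvalues. Then $k\le\|G\|_F^2/\tau^2$. Define
$$
M_0:=U^\top MU=I-\Gamma^2+U^\top DU,\qquad R(G):=\frac{n^n}{n!}\operatorname{Perm}(J+G),
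$$
with $\det M_0:=1$ if $k=0$. Theorem 1 rests on three lemmas.

**Lemma 5.** *For admissible $G$, $\;|\log\det M-\log\det M_0|\le C\|G\|_F^2$.*

**Lemma 6.** *For admissible $G$, $\;R(G)\le C\exp(C\|G\|_F^2)/\det M_0$.*

**Lemma 7.** *Let $1\le i\le n-1$ and $t=i/(n-1)$. Let $H\ne0$ be symmetric and positive semidefinite, with range contained in that of $B$. Then the mutual information satisfies*
$$
I(X_n;X_1,\dots,X_i)\ge\frac{t\,(\operatorname{tr}HB)^2}{8nW},\qquad W:=\operatorname{tr}\big(HBH(B^+-tI)\big)+\sum_jH_{jj}^2,
$$
*where $B^+$ is the pseudo-inverse of $B$.*

We use three standard facts about Gaussian vectors.

- *Wick's formula.* If $y$ is circular complex Gaussian with covariance $\Sigma$, then $\operatorname{Perm}\Sigma=\mathbb E\prod_i|y_i|^2$.
- *The Bakry-Émery inequality* (Bakry and Émery, 1985). If $\nu\propto e^{-V}$ with $\nabla^2V\succeq aI$ and $a>0$, then $\mathrm{KL}(\nu'\|\nu)\le(2a)^{-1}\mathbb E_{\nu'}\|\nabla\log(d\nu'/d\nu)\|^2$.
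- *The Poincaré inequality.* Under the standard Gaussian law, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

Let $F$ be a $C^2$ function of a standard Gaussian vector with $\|\nabla^2F\|_{\rm op}\le1/2$. Let $\nu'$ be the standard Gaussian law and $d\nu\propto e^Fd\nu'$. Then $\mathrm{KL}(\nu'\|\nu)=\log\mathbb Ee^F-\mathbb EF$, so the last two facts give
$$
\log\mathbb Ee^F\le\mathbb EF+\mathbb E\|\nabla F\|^2\le\mathbb EF+\|\mathbb E\nabla F\|^2+\mathbb E\|\nabla^2F\|_F^2. \tag{5}
$$

### A.2 Proof of Lemma 5

Let $M_1$ be the compression of $M$ to the orthogonal complement of the range of $U$. Then
$$
e^{-2\|G\|_F^2}\le\det M_1\le e^{\operatorname{tr}(M_1-I)}\le e^{\|G\|_F^2}.
$$
The first inequality holds because $M\succeq I-G^2$ and the remaining eigenvalues of $G$ are at most $\tau$.

We have $\det M=\det M_1\det M_2$, where the Schur complement $M_2$ is given by
$$
z^\top M_2z=\min_{u:\,U^\top u=0}(Uz+u)^\top M(Uz+u).
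$$
Taking $u=0$ gives $M_2\preceq M_0$. For every feasible $u$,
$$
(Uz+u)^\top M(Uz+u)\ge z^\top(I-\Gamma^2)z+\tfrac12\|u\|^2+\|D^{1/2}(Uz+u)\|^2 .
$$
Since $\|D^{1/2}Uz\|^2\le2\|D^{1/2}(Uz+u)\|^2+2\|u\|^2$, we get $M_2\succeq M_0/4$. The lemma follows from $k\le\|G\|_F^2/\tau^2$. ∎

### A.3 Proof of Lemma 6

Like Han and Niles-Weed (2024), we start from Wick's formula. Put $G':=G-U\Gamma U^\top$ and write $y=x+w$, where
$$
x=z_0\mathbf 1/\sqrt n+Uz .
$$
Here $z_0$, $z$ and $w$ are independent circular complex Gaussians with covariances $1$, $\Gamma$ and $G'$. Then $y$ has covariance $J+G$, and $x$ is orthogonal to $w$.

**Step 1: a smooth bound on the logarithm.** Let $\psi$ be the convex function on $[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''(t)=\min(t^{-2},4)$. Then
$$
0\le\psi(t)\le t-1-\log t,
$$
with equality on the right for $t\ge1/2$. For $t\le1/2$ we have $\psi'(t)=4t-3$ and $\psi(t)\ge1/2-t$.

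Define $g(\zeta):=\psi(|\zeta|^2)$ on $\mathbb C=\mathbb R^2$. At $t=|\zeta|^2$, its Hessian has eigenvalues $2\psi'(t)$ and $2\psi'(t)+4t\psi''(t)$, and both lie in $[-6,6]$. Since $g\ge0$, this implies $\|\nabla g\|^2\le12g$. Moreover,
$$
\phi(\zeta):=1-\tfrac14\operatorname{tr}\nabla^2g(\zeta)=(4-8|\zeta|^2)_+
$$
is $12$-Lipschitz and satisfies $0\le\phi\le8g$.

Let $\eta$ be a standard circular complex Gaussian and $g_b(\zeta):=\mathbb Eg(\zeta+\sqrt b\,\eta)$. The heat equation gives
$$
g_b(\zeta)=g(\zeta)+b-\int_0^b\mathbb E\phi(\zeta+\sqrt s\,\eta)\,ds .
$$
In particular, $g_s\le g+s$, so the integrand is at most $8(g(\zeta)+s)$. Also, $\|\nabla g_b-\nabla g\|\le12b$. Therefore
$$
b-g_b\le-(1-8b)g+4b^2,\qquad\|\nabla g_b\|^2\le24g+288b^2. \tag{6}
$$

**Step 2: the small eigenvalues.** Fix $x$ and put $\Psi(x):=\sum_ig(x_i)$. By Step 1 and orthogonality,
$$
\prod_i|x_i+w_i|^2\le\exp\big(\|x\|^2-n+F\big),\qquad F:=\sum_i\big(|w_i|^2-g(x_i+w_i)\big).
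$$
As a vector in $\mathbb R^{2n}$, $w$ is $\Sigma^{1/2}$ times a standard Gaussian vector, where $\Sigma=\frac12G'\otimes I_2$. We regard $F$ as a function of that standard vector. Its Hessian is $\Sigma^{1/2}E\Sigma^{1/2}$, where $E$ is block diagonal with $2\times2$ blocks $E_i$ of operator norm at most $8$. Hence $\|\nabla^2F\|_{\rm op}\le4\tau$ and
$$
\|\nabla^2F\|_F^2=\tfrac14\sum_{i,j}(G'_{ij})^2\operatorname{tr}(E_iE_j)\le32\|G\|_F^2 .
$$

Let $b_i:=G'_{ii}$. Then $b_i\le\tau$ and $\sum_ib_i^2\le\|G\|_F^2$. By (6),
$$
\mathbb EF=\sum_i\big(b_i-g_{b_i}(x_i)\big)\le-0.8\,\Psi(x)+4\|G\|_F^2,
$$
$$
\|\mathbb E\nabla F\|^2\le\frac\tau2\sum_i\|\nabla g_{b_i}(x_i)\|^2\le0.3\,\Psi(x)+3.6\|G\|_F^2 .
$$
Thus (5) yields
$$
\mathbb E_w\prod_i|x_i+w_i|^2\le\exp\Big(\|x\|^2-n-\tfrac12\Psi(x)+40\|G\|_F^2\Big). \tag{7}
$$

**Step 3: the large eigenvalues.** We bound $\Psi$ from below in two ways. By Jensen's inequality, $\Psi(x)\ge n\psi(\|x\|^2/n)$. Next, $t\le2+2\psi(t)$ for all $t\ge0$, and $|(Uz)_i|^2\le2|x_i|^2+2\|x\|^2/n$. Hence
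$$
z^*U^\top DUz\le2\sum_i\Big(D_{ii}+\frac{\operatorname{tr}D}n\Big)|x_i|^2\le8\|G\|_F^2+8\Psi(x).
$$

We apply each bound to half of the term $\Psi(x)/2$ in (7), and integrate against the density
$$
\pi^{-k-1}(\det\Gamma)^{-1}\exp\big(-|z_0|^2-z^*\Gamma^{-1}z\big).
$$
Using $\|x\|^2=|z_0|^2+\|z\|^2$ and $\Gamma^{-1}-I\succeq(I-\Gamma^2)/2$, we obtain
$$
\operatorname{Perm}(J+G)\le\frac{e^{-n+41\|G\|_F^2}}{\tau^k\pi^{k+1}}\iint\exp\Big(-\frac{z^*M_0z}{32}-\frac n4\psi\Big(\frac{|z_0|^2+\|z\|^2}n\Big)\Big)\,dz_0\,dz .
$$

Since $\psi(t)\ge c\min\{(t-1)^2,|t-1|\}$, the integral over $z_0$ contributes at most $\pi n\int_0^\infty e^{-n\psi(t)/4}dt\le C\sqrt n$. The integral over $z$ then contributes $(32\pi)^k/\det M_0$. Finally, $n^ne^{-n}/n!\le n^{-1/2}$ and $k\le\|G\|_F^2/\tau^2$, which completes the proof. ∎

### A.4 Proof of Lemma 7

For densities $p,q$ and a bounded function $F$, the Cauchy-Schwarz inequality gives
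$$
\frac{(\mathbb E_pF-\mathbb E_qF)^2}{\mathbb E_pF^2+\mathbb E_qF^2}\le\int\frac{(p-q)^2}{p+q}\le2\int(\sqrt p-\sqrt q)^2\le2\,\mathrm{KL}(p\|q). \tag{8}
$$
The first integral is four times the relative Pearson divergence of Yamada et al. (2011) with mixing weight $1/2$. The first inequality is equivalent to its least-squares dual bound. Its advantage here is that it requires only second moments of $F$.

We apply (8) to the joint law of $X_n$ and $(X_1,\dots,X_i)$, and to the product of these two marginals. We take
$$
F:=v(X_n)^\top Z,\qquad v(x):=B^+H\xi(x),\qquad Z:=\sum_{l\le i}\xi(X_l).
$$

**Conditional moments.** Fix a vector $v$ and condition on $\pi(n)=j$. Then $\pi(1),\dots,\pi(i)$ are sampled without replacement from the other $n-1$ indices, and each index is included with probability $t$.

By (3), the variance of $v^\top Z$ given $\pi$ has mean at most
$$
t\sum_l\operatorname{Var}_{P_l}(v^\top\xi)=t\,v^\top(B-B^2)v .
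$$
The expectation of $v^\top Z$ given $\pi$ is $\sum_{l\le i}(Bv)_{\pi(l)}$. Its mean is $-t(Bv)_j$, because $\mathbf 1^\top Bv=0$. By the variance formula for sampling without replacement, its variance is at most $2t(1-t)\|Bv\|^2$. Consequently,
$$
\mathbb E\big[(v^\top Z)^2\mid\pi(n)=j\big]\le2t\,v^\top(B-tB^2)v+t\,(Bv)_j^2. \tag{9}
$$

**The mean of $F$.** Given $\pi(n)=j$, the observation $X_n\sim P_j$ is independent of $Z$. Since $Bv(x)=H\xi(x)$, the mean of $F$ under the joint law is $-t\operatorname{tr}(HB)/n$. Under the product law it is zero.

**The second moment of $F$.** Under both laws, (3) gives
$$
\mathbb E\big[v(X_n)^\top(B-tB^2)v(X_n)\big]=\frac1n\operatorname{tr}\big(HBH(B^+-tI)\big).
$$
It remains to average the last term of (9).

Under the joint law, we use that $H\xi=Hr$ and that $r$ is a probability vector. Jensen's inequality and $H_{jl}^2\le(H_{jj}^2+H_{ll}^2)/2$ give
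$$
\frac1n\sum_j\mathbb E_{P_j}\big[(Hr)_j^2\big]\le\frac1n\sum_{j,l}A_{jl}H_{jl}^2\le\frac1n\sum_jH_{jj}^2 .
$$
Under the product law, the corresponding average is
$$
\frac{\operatorname{tr}(HBH)}{n^2}\le\frac{(\operatorname{tr}H)^2}{n^2}\le\frac1n\sum_jH_{jj}^2 .
$$
Thus $\mathbb EF^2\le2tW/n$ under both laws, and (8) proves the lemma. ∎

### A.5 Proof of Theorem 1

Put $\beta:=m/n$, so that $G=\beta B$. If $B=0$, then $\xi=0$ almost everywhere by (3), and all the quantities vanish. Assume $B\ne0$. The middle inequality of the theorem is Jensen's inequality.

**Upper bound.** We use the orthogonal expansion of Han and Niles-Weed (2024). The likelihood ratio is
$$
\frac{d\mathbb P_{n,m}}{d\mathbb Q_m}=\mathbb E_\pi\prod_{i\le m}\big(1+n\xi_{\pi(i)}(x_i)\big)=\sum_{T\subseteq\{1,\dots,m\}}\mathbb E_\pi\prod_{i\in T}n\xi_{\pi(i)}(x_i).
$$
By (3), the summands are orthogonal in $L^2(\mathbb Q_m)$. A summand with $|T|=\ell$ has squared norm
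$$
a_\ell:=\mathbb E_{\pi,\pi'}\prod_{i\le\ell}nB_{\pi(i)\pi'(i)}\ge0,
$$
where $\pi'$ is an independent copy of $\pi$. We have $a_0=1$ and $a_1=0$.

Expanding the permanent gives $R(sB)=\sum_\ell\binom n\ell s^\ell a_\ell$ for all $s\ge0$. Since $\binom m\ell\le\beta^\ell\binom n\ell$,
$$
1+\chi^2(\mathbb P_{n,m}\|\mathbb Q_m)=\sum_\ell\binom m\ell a_\ell\le R(G).
$$

If $\|G\|_F>\tau$, Lemmas 5 and 6 give $\log R(G)\le C\|G\|_F^2-\log\det M\le C\Delta(G)$.

If $\|G\|_F\le\tau$, put $s:=\tau/\|G\|_F\ge1$. The matrix $sG$ is admissible and has no eigenvalue above $\tau$, so $R(sG)\le C$ by Lemma 6. The expansion has nonnegative coefficients and no linear term. Therefore
$$
R(G)-1\le\frac{R(sG)-1}{s^2}\le C\|G\|_F^2\le C\Delta(G).
$$

**Lower bound.** We use the chain rule, as in information-theoretic proofs of de Finetti theorems (see Gavalakis and Kontoyiannis, 2021). Every $X_i$ has law $\bar P$, so exchangeability gives
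$$
\mathrm{KL}(\mathbb P_{n,m}\|\mathbb Q_m)=\sum_{i=1}^{m-1}I(X_n;X_1,\dots,X_i).
$$
We apply Lemma 7 with two choices of $H$.

First take $H=B$. Then $W\le2\|B\|_F^2$, and
$$
\mathrm{KL}(\mathbb P_{n,m}\|\mathbb Q_m)\ge\frac{\|B\|_F^2}{16n}\cdot\frac{m(m-1)}{2(n-1)}\ge\frac{\|G\|_F^2}{64}. \tag{10}
$$

For the second choice, suppose $k\ge1$. Then $\beta>\tau$, and $\Lambda:=U^\top BU=\Gamma/\beta$ satisfies $\tau I\preceq\Lambda\preceq I$. For the $i$-th summand, put $u:=i/(m-1)$ and
$$
N:=\big(M_0+(1-u)I\big)^{-1},\qquad H:=UNU^\top .
$$
Then $\operatorname{tr}HB\ge\tau\operatorname{tr}N$.

To bound $W$, write $t=u\beta'$ with $\beta':=(m-1)/(n-1)$. We have $\beta'\ge\beta/2$ and $1-\beta'\le2(1-\beta)$. For $\lambda\in[0,1]$, it follows that
$$
1-t\lambda\le(1-\lambda)+(1-\beta')+(1-u)\le3(1-\beta^2\lambda^2)+(1-u).
$$
Hence the first term of $W$ satisfies
$$
\operatorname{tr}\big(N\Lambda N(\Lambda^{-1}-tI)\big)\le\frac1\tau\operatorname{tr}\big(N^2(I-t\Lambda)\big)\le\frac3\tau\operatorname{tr}\Big(N^2\big(I-\Gamma^2+(1-u)I\big)\Big).
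$$
Let $U_j^\top$ be the $j$-th row of $U$. Since $D_{jj}\ge\tau^2\|U_j\|^2$, the second term satisfies
$$
\sum_jH_{jj}^2\le\sum_j\|U_j\|^2\,U_j^\top N^2U_j\le\tau^{-2}\operatorname{tr}(N^2U^\top DU).
$$
Adding the two bounds gives $W\le\tau^{-2}\operatorname{tr}(N^2N^{-1})=\tau^{-2}\operatorname{tr}N$.

Moreover, $t/n\ge\tau^2u/(4(m-1))$. By Lemma 7, the $i$-th summand is therefore at least
$$
\frac{\tau^6}{32(m-1)}\,u\operatorname{tr}\big(M_0+(1-u)I\big)^{-1}.
$$
Both $u$ and the trace increase with $u$. Comparing the sum with an integral and applying Chebyshev's integral inequality, we obtain
$$
\mathrm{KL}(\mathbb P_{n,m}\|\mathbb Q_m)\ge\frac{\tau^6}{64}\int_0^1\operatorname{tr}\big(M_0+(1-u)I\big)^{-1}du=\frac{\tau^6}{64}\log\det(I+M_0^{-1}).
$$
Thus $-\log\det M_0\le C\,\mathrm{KL}(\mathbb P_{n,m}\|\mathbb Q_m)$, which also holds trivially when $k=0$. By Lemma 5, $\Delta(G)\le C\|G\|_F^2-\log\det M_0$. Together with (10), this completes the proof. ∎

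### A.6 Proof of Corollary 2

Part 1 follows from (4) and $G\preceq I/2$.

For part 2, a bounded $\Delta=\Delta(G)$ gives a bounded $\chi^2$ divergence, and hence contiguity. Conversely, suppose $\Delta\to\infty$ along a subsequence. Let $L$ be the likelihood ratio and $Y:=(\log L)_+$. Under $\mathbb P_{n,m}$, Theorem 1 and Markov's inequality give
$$
\mathbb EY\ge c\Delta,\qquad \Pr(Y>y)\le e^{C\Delta-y}.
$$
Thus $\mathbb EY^2\le C(1+\Delta)^2$. By the Paley-Zygmund inequality, the $\mathbb P_{n,m}$-probability of $\{Y>c\Delta/2\}$ stays bounded away from zero. Its $\mathbb Q_m$-probability is at most $e^{-c\Delta/2}$, so contiguity fails.

For part 3, $\|G\|_F\to0$ implies $\Delta\to0$ by (4), and Pinsker's inequality applies. Conversely, if the total variation distance tends to zero, then contiguity holds. By part 2, $L$ is bounded in $L^2(\mathbb Q_m)$, so $L\log L$ is uniformly integrable. Since $L\to1$ in probability, the KL divergence tends to zero, and (10) gives $\|G\|_F\to0$. ∎

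## Appendix B. Technical Details of the Worst-Case Analysis

### B.1 Results

The upper bounds in Theorem 4 use the following lemma.

**Lemma 8.** *Partition $\{1,\dots,n\}$ into $K$ nonempty cells of sizes $n_a$. Suppose that each cell $a$ has a function $q_a\ge0$ with $\int q_a\ge\kappa>0$ and $q_a\le p_i$ for all $i$ in the cell. Put*
$$
\omega_a:=n_aq_a,\qquad c_{ab}:=\int\frac{\omega_a\omega_b}{\omega_a+\omega_b}\ge\frac12\int\min(\omega_a,\omega_b).
$$
*Then, for every spanning tree $\mathcal T$ on the cells and every cell $o$,*
$$
\sum_{i\ge2}\log\frac1{1-\lambda_i^2}\le\frac1\kappa\int\max_ip_i+K\log\frac1\kappa+\sum_{a\ne o}\log n_a-\sum_{ab\in\mathcal T}\log c_{ab}.
$$

### B.2 Proof of Lemma 8

We may assume that $c_{ab}>0$ on $\mathcal T$. On $\mathbb R^K$, define the quadratic form
$$
\varphi^\top\mathcal L\varphi:=\int\min_{y\in\mathbb R}\sum_a\omega_a(x)(\varphi_a-y)^2\,dx .
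$$
For all $a\ne b$, it satisfies
$$
c_{ab}(\varphi_a-\varphi_b)^2\le\varphi^\top\mathcal L\varphi\le\sum_{a'}n_{a'}\varphi_{a'}^2 .
$$
Let $0=\nu_1\le\dots\le\nu_K\le1$ be the eigenvalues of the matrix $(\mathcal L_{ab}/\sqrt{n_an_b})$.

For $f\in\mathbb R^n$ with cell averages $\bar f_a$, replacing each $p_i$ by its minorant gives
$$
f^\top(I-A)f=\sum_i\int p_i\,(f_i-f^\top r)^2\ge\kappa\sum_a\sum_{i\in a}(f_i-\bar f_a)^2+\kappa\,\bar f^\top\mathcal L\bar f,
$$
where we also used $\kappa\le1$. The form on the right has eigenvalues $\kappa\nu_1,\dots,\kappa\nu_K$, followed by $n-K$ copies of $\kappa$. Hence $1-\lambda_i\ge\kappa\nu_i$ for $i\le K$, and $1-\lambda_i\ge\kappa$ for $i>K$.

The indices $i>K$ therefore contribute at most
$$
\frac1\kappa\sum_i\lambda_i^2\le\frac{\operatorname{tr}A}\kappa\le\frac1\kappa\int\max_ip_i .
$$
The indices $2\le i\le K$ contribute at most $K\log(1/\kappa)-\log(\nu_2\cdots\nu_K)$.

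The product $\nu_2\cdots\nu_K$ is the sum of the principal minors of order $K-1$. It is thus at least $\det\mathcal L^{(o)}/\prod_{a\ne o}n_a$, where $\mathcal L^{(o)}$ omits row and column $o$.

Set $\varphi_o=0$ and change variables to the increments $y_e$ of $\varphi$ along the edges of $\mathcal T$. This change has determinant $\pm1$. The resulting matrix $Q$ satisfies $y^\top Qy\ge c_ey_e^2$ for each edge $e$. Hence $Q\succ0$ and $(Q^{-1})_{ee}\le1/c_e$. Hadamard's inequality for $Q^{-1}$ gives $\det\mathcal L^{(o)}=\det Q\ge\prod_ec_e$. ∎

### B.3 Proof of Theorem 3

The upper bound follows from Theorem 1 and (4).

For the lower bound, repeat each of $P_1,\dots,P_n$ exactly $N$ times. This replaces $B$ by $B_N:=B\otimes(\mathbf 1_N\mathbf 1_N^\top/N)$. If $D$ is the diagonal part of $B^2$, then
$$
\Delta(B_N)=\operatorname{tr}D-(N-1)\log\det(I+D/N)-\log\det(I+D/N-B^2).
$$
As $N\to\infty$, this tends to $-\log\det(I-B^2)$, which may be infinite. Theorem 1 gives $\mathrm{KL}(\mathcal P)\ge cS(\mathcal P)$. ∎

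### B.4 Proof of Theorem 4

By Theorem 3, it suffices to evaluate $S(\mathcal P)$. We write $h_a:=\log n_a$ and discard empty cells.

**Lower bounds.** These are due to Liang and Han (2026), and we include a short argument. Suppose that $n\ge2$ members of $\mathcal P$ have disjoint events $E_i$ with $P_i(E_i)\ge0.9$. The Cauchy-Schwarz inequality gives $(0.9n)^2\le n\operatorname{tr}A$. Hence $\operatorname{tr}B\ge0.3n$, and
$$
S(\mathcal P)\ge\|B\|_F^2\ge(\operatorname{tr}B)^2/n\ge0.09n .
$$
For large $\mu$, spacing the log-scales or the means a sufficiently large constant apart gives $n=\Omega(\mu)$ or $n=\Omega_d(\mu^d)$, respectively. Bounded $\mu$ is covered because $S(\mathcal P)$ is nondecreasing in $\mu$ and positive at $\mu=1$.

**Upper bound for the scale family.** Assign $N(0,\sigma^2)$ to the cell $a=\lfloor\log\sigma\rfloor$, so that $K\le2\mu+2$. We may take
$$
q_a(x)=\tfrac\kappa2e^{-a}\,\mathbf 1\{|x|\le e^a\},\qquad\kappa=2(2\pi)^{-1/2}e^{-3/2}.
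$$
For $a<b$, this gives
$$
c_{ab}\ge\tfrac\kappa2e^{s_{ab}},\qquad s_{ab}:=\min\{h_a,\;h_b-(b-a)\}.
$$
The envelope of the family is at most $C\min(e^\mu,1/|x|)$ for $|x|\le e^\mu$, and equals the $N(0,e^{2\mu})$ density elsewhere. Thus $\int\max_ip_i\le C\mu$.

Call $a$ a *record* if $h_a-a>h_b-b$ for all cells $b>a$, and let $a_1<\dots<a_\ell$ be the records. We build a tree from two kinds of edges.

- Join each non-record $a$ to some $b>a$ with $h_b-b\ge h_a-a$. This edge has $s_{ab}=h_a$.
- Join $a_j$ to $a_{j+1}$. This edge has $s_{a_ja_{j+1}}=h_{a_{j+1}}-(a_{j+1}-a_j)$.

Every cell except the last is joined to exactly one later cell, so these edges form a spanning tree $\mathcal T$. With $o=a_1$,
$$
\sum_{a\ne o}h_a-\sum_{ab\in\mathcal T}s_{ab}=a_\ell-a_1\le2\mu+1 .
$$
Lemma 8 now gives $S(\mathcal P)\le C\mu$.

**Upper bound for the location family.** Take a maximal $1$-separated subset $\{\theta_a\}$ of the ball of radius $\mu$, and assign each mean to a nearest $\theta_a$. Then $K\le(3\mu)^d$ and $\int\max_ip_i=O_d(\mu^d)$. We may take
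$$
q_a(x)=(2\pi)^{-d/2}e^{-\|x-\theta_a\|^2-1},\qquad\kappa=2^{-d/2}/e .
$$
Define
$$
f_a(x):=h_a-2\|x-\theta_a\|^2,\qquad s_{ab}:=\max_x\min\{f_a(x),f_b(x)\}.
$$
Let $x^*$ attain this maximum. We have $\|x-\theta_a\|^2\le2\|x^*-\theta_a\|^2+2\|x-x^*\|^2$, and likewise for $b$. Integrating over $x$ gives $c_{ab}\ge2^{-d-1}e^{s_{ab}-1}$.

Let $o$ maximize $h_a$, and let $\mathcal T$ be a maximum spanning tree for the weights $s_{ab}$. By Lemma 8, it remains to show that
$$
\Xi:=\sum_{a\ne o}h_a-\sum_{ab\in\mathcal T}s_{ab}=O_d(\mu^d).
$$

For $t<h_a$, the set $\{f_a>t\}$ is an open ball of radius $\rho_a(t)=\sqrt{(h_a-t)/2}$. Two such balls meet exactly when $s_{ab}>t$. Let $\mathcal N(t)$ be the number of connected components of their union. The edges of a maximum spanning tree with weight above $t$ form a spanning forest of this intersection graph. Hence
$$
\mathcal N(t)=\#\{a:h_a>t\}-\#\{ab\in\mathcal T:s_{ab}>t\}.
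$$
For $t<t_0:=h_o-8\mu^2$, the ball of $o$ contains every center, so $\mathcal N(t)=1$. Therefore
$$
\Xi=\int_{-\infty}^{h_o}(\mathcal N(t)-1)\,dt\le\int_{t_0}^{h_o}\mathcal N(t)\,dt .
$$

We bound this integral by a volume. The argument is a version, for unions of balls, of counting components of level sets by their total curvature (see Polterovich and Sodin, 2007).

Each ball has radius in $(0,1)$ only on a $t$-interval of length $2$. Components containing such a ball thus contribute at most $2K$ to the integral. Let $\mathcal N'(t)$ count the other components.

The sets $\Omega_a:=\{x:f_a(x)=\max_bf_b(x)>t_0\}$ overlap only in hyperplanes, and they lie in the ball of radius $3\mu$. Fix $t>t_0$, a component at level $t$, and a unit vector $v$. Choose $a$ in the component to maximize $v^\top\theta_a+\rho_a(t)$. By maximality, the point $\theta_a+\rho_a(t)v$ lies in no open ball of that component. It lies in no other open ball either, since such a ball would meet the ball of $a$. Thus the point belongs to $\Omega_a$.

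Let $\sigma$ denote surface measure on the unit sphere $\mathbb S^{d-1}$. Polar coordinates about each $\theta_a$, with $|d\rho_a/dt|=1/(4\rho_a)$, give
$$
\sum_a\operatorname{vol}\Omega_a=\int_{t_0}^{h_o}\sum_{a:\,h_a>t}\frac{\rho_a(t)^{d-2}}4\,\sigma\{v:\theta_a+\rho_a(t)v\in\Omega_a\}\,dt\ge\frac{\sigma(\mathbb S^{d-1})}4\int_{t_0}^{h_o}\mathcal N'(t)\,dt .
$$
The last step uses $d\ge2$, and that all radii are at least $1$ in the components counted by $\mathcal N'$. The left-hand side is at most $\sigma(\mathbb S^{d-1})(3\mu)^d/d$. Hence $\Xi\le2K+4(3\mu)^d/d$, which completes the proof. ∎
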